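\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks
\def\R{\mathbb R}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\A{\mathcal A}
\def\T{\mathcal T}
\def\cE{\mathcal E}
\def\e{\mathbf e}
\def\one{\mathbf 1}
\DeclareMathOperator{\Leb}{Leb}

\title[Vanishing entropy in MFGs of optimal stopping]{Vanishing Entropy in Mean-Field Games of Optimal Stopping: Selection and Rates in the Monotone and Supermodular Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

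\begin{document}

\begin{abstract}
We strengthen the theorem of Dianetti, Dumitrescu, Ferrari and Xu on the stability of entropy-regularized mean-field games of optimal stopping as the temperature $\lambda$ vanishes. Under Lasry--Lions monotonicity, with no uniqueness assumption at $\lambda=0$, the regularized equilibria converge strongly to the equilibrium of maximal entropy. If the mean optimal stopping time in the limit is $\alpha$-H\"older with respect to a running fee, and the entropy has a square integrable derivative, the error is $O(\lambda^\alpha)$, and this order is optimal. We verify this condition with $\alpha=1$ for smooth diffusion models whose reward increases uniformly, and is ordered by the flow, in a direction of non-degenerate noise. For monotone games of this class with Lipschitz interaction, fictitious play converges at a rate independent of $\lambda\ge0$. In supermodular games with smooth terminal reward and Lipschitz interaction, the earliest and latest equilibria converge for all but countably many values of a running fee. For almost every value and the cumulative residual entropy, the error is $O(\lambda\log(1/\lambda))$.
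\end{abstract}
\maketitle

\noindent\textbf{Keywords}: Mean-field game of optimal stopping, entropy regularization, equilibrium selection, convergence rate, Gittins index, fictitious play.

\smallskip
\noindent\textbf{AMS subject classification}: 91A16, 60G40, 93E20.

\section{Introduction}

In a mean-field game of optimal stopping (OS-MFG), each member of a large population chooses when to leave, and the rewards depend on who has left. These games describe bank runs and market exit, among other situations; see \cite{Ber,BDT,CDL,Nutz}. They are hard to solve numerically, because equilibria may require randomization and best responses may jump when the population is perturbed. Dianetti, Dumitrescu, Ferrari and Xu \cite{DDFX} describe a randomized stopping time by its conditional distribution function $\xi$, which is a singular control, and add to the reward an entropy term $\lambda\,\E\int_0^T\cE(\xi_t)dt$. Their later paper \cite{DDFX2} builds learning algorithms on this regularization.

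Such algorithms compute an equilibrium at a temperature $\lambda>0$. The link with the original game is the stability theorem \cite[Theorem 3.10]{DDFX}. It states that, along a subsequence $\lambda\to0$, the equilibrium controls converge weakly to an equilibrium of the unregularized game. The whole family converges if the game is Lasry--Lions monotone and best responses are unique also at $\lambda=0$. This last hypothesis forces the limit to be a pure stopping time, so it excludes the games in which randomization is needed. Moreover, the theorem gives no bound on the bias, and in supermodular games it does not identify the limits. The same subsequential statement is the one used in \cite[Remark 2.4]{DDFX2}.

\medskip
\textbf{Our contributions.} We measure errors in the norm $\|\xi\|=\E\int_0^T|\xi_t|dt$, for which the distance between two controls is the mean distance between the associated stopping times. Under the standing Assumption \ref{A}, we prove the following results.

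\begin{enumerate}
\item \emph{Selection.} In every monotone game, the regularized equilibria $\hat\xi^\lambda$ converge in norm to the unregularized equilibrium $\hat\xi^0$ of maximal entropy. The Lasry--Lions form between the two is $o(\lambda)$ (Theorem \ref{T:sel}).

\item \emph{Sharp rates.} If in addition the best response to $\hat\xi^0$ is unique, we bound $\|\hat\xi^\lambda-\hat\xi^0\|$ explicitly by the sensitivity of one player's stopping time to a constant running fee (Theorem \ref{T:rate}). No Lipschitz continuity or strong monotonicity of the interaction is needed. For an $\alpha$-H\"older sensitivity and $\cE'\in L^{1+\alpha}$, the error is $O(\lambda^\alpha)$ and the Lasry--Lions form is $O(\lambda^{1+\alpha})$. Both orders are attained for every $\alpha\in(0,1]$.

\item \emph{Diffusions.} The sensitivity is Lipschitz when the data are smooth and the reward increases uniformly, and is ordered by the flow, in a direction of non-degenerate noise (Theorem \ref{T:diff}). The initial law may have atoms, and no regularity of the free boundary is assumed. For monotone games of this class and $\cE'\in L^2$, the bias is $O(\lambda)$ and $\hat\xi^\lambda$ is an $O(\lambda^2)$-equilibrium of the original game.

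\item \emph{Supermodular games.} Assume a smooth terminal reward and a Lipschitz interaction, but no non-degeneracy. The earliest and latest equilibria converge to their unregularized counterparts for all but countably many values of the fee. For almost every value, the error is $O(\lambda)$ if $\cE'$ is bounded, and $O(\lambda\log(1/\lambda))$ for the cumulative residual entropy (Theorem \ref{T:sup}). Exceptional values do occur.

\item \emph{Fictitious play.} For the monotone games in (3) with Lipschitz interaction, the exploitability after $n$ steps is $O(n^{-1}\log n)$, and $O(n^{-1})$ with linear weights, uniformly in $\lambda\ge0$. Under stronger versions of the hypotheses, a constant step gives geometric convergence, again uniformly in $\lambda$ (Theorem \ref{T:fp}).
\end{enumerate}

The common tool for (2)--(5) is Lemma \ref{L:br}, which expresses the best response through an index process and bounds from below the loss of every other control. Unlike the concavity supplied by the entropy, this bound survives at $\lambda=0$.

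\medskip
\textbf{Related literature.} For a single agent, the regularization was introduced in \cite{DFX}, where the values are shown to differ by $O(\lambda)$. Rates for values under a different regularization are given in \cite{CFL}. Qualitative convergence of fictitious play for OS-MFGs is proved in \cite{DDFX,DLT}. In \cite{DDFX2}, exploitability $O(n^{-1})$ and $L^2$-error $O(n^{-1/2})$ are obtained at a fixed $\lambda>0$, using a Lipschitz constant of order $1/\lambda$ for the best response. That result needs no non-degeneracy, while ours uses non-degeneracy to remove the dependence on $\lambda$. Extremal equilibria of stopping games are constructed in \cite{CDL,CDD,DDFX}.

Several of our tools are classical. The index process is the running infimum of the Gittins index, or the signal of Bank and El Karoui \cite{BEK}, which is applied to MFGs in \cite{FP,HTZ}. Inequality \eqref{loss} is a form of the prevailing-charge argument for bandits \cite{EKK,Web}. The decomposition of a singular control into stopping problems appears in \cite{BK} and \cite[Appendix A]{DDFX}. The selection proof follows Browder's regularization of monotone problems \cite{Bro}, together with a strict concavity argument as in \cite{Vis}; see \cite{BEVZ} for entropic selection in measure-valued variational inequalities. Our H\"older condition is the analogue of the measure condition in the Tikhonov regularization of bang-bang controls \cite{vD,WW}, with the index replacing the switching function, and of the margin condition in \cite{Bel}. Conditions of this kind are known to accelerate conditional gradient methods \cite{KW}. Theorem \ref{T:diff} combines directional monotonicity, as in \cite{DS}, with the semiconvexity method of \cite{Kry}. The supermodular argument uses the comparative statics of \cite{MR,Tar}.

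\medskip
\textbf{Organization of the paper.} Section \ref{S2} sets up the game. Section \ref{S3} contains the results on the limit $\lambda\to0$, and Section \ref{S4} treats fictitious play.

\subsection{General notation}
Fix $T>0$ and $p\ge1$. We write $\mathcal P_p(E)$ and $\mathcal P_p^{sub}(E)$ for the probability and subprobability measures with finite $p$-th moment on a closed subset $E$ of a Euclidean space. They carry the $p$-Wasserstein topology, that is, convergence against continuous functions bounded by a multiple of $1+|x|^p$. The total variation measure of $m$ is $|m|$. The value of the constant $C$ may differ between occurrences.

\section{The OS-MFG and its entropy regularization}\label{S2}

We recall the model of \cite{DDFX} in Section \ref{S21} and the notion of equilibrium in Section \ref{S22}.

\subsection{Preliminaries and assumptions}\label{S21}
Let $W$ be a $d_1$-dimensional Brownian motion and $x_0$ an independent $\R^d$-valued random variable. We use the usual augmentation of the filtration they generate, and $\T$ is the set of stopping times bounded by $T$. The state solves
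\[
dX_t=b(t,X_t)dt+\sigma(t,X_t)dW_t,\qquad X_0=x_0 .
\]
Its generator is $\mathcal L$, and $X^{t,x}$ is the solution started from $x$ at time $t$. The following is assumed throughout.

\begin{assumption}\label{A}\leavevmode
\begin{enumerate}
\item $\E|x_0|^{p\vee2}<\infty$, and $b,\sigma$ are continuous and Lipschitz in $x$, uniformly in $t$.
\item The rewards $f:[0,T]\times\R^d\times\mathcal P_p^{sub}(\R^d)\to\R$ and $g:\R^d\times\mathcal P_p([0,T]\times\R^d)\to\R$ are continuous, and
\[
|f(t,x,m)|\le C\Big(1+|x|^p+\int|z|^pm(dz)\Big),\qquad |g(x,\mu)|\le C\Big(1+|x|^p+\int|z|^p\mu(ds,dz)\Big).
\]
\item The entropy $\cE:[0,1]\to[0,\infty)$ is continuous and strictly concave, with an interior maximum point.
\end{enumerate}
\end{assumption}

These conditions follow from the standing ones in \cite{DDFX}, except that we make explicit the continuity of $\cE$ at the endpoints. The right derivative $\cE'$ is strictly decreasing and integrable on $(0,1)$. It is square integrable for the cumulative residual entropy, in either of the forms $-z\log z$ and $-(1-z)\log(1-z)$.

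\subsection{Singular controls and equilibria}\label{S22}
Let $\A$ be the set of adapted, nondecreasing, right-continuous processes $\xi$ with values in $[0,1]$ and $\xi_T=1$, with the convention $\xi_{0-}=0$. Controls are identified and ordered $\P\otimes dt$-a.e. The set $\A$ is convex, bounded and closed in $L^2(\P\otimes dt)$, hence weakly compact, and on $\A$ the $L^2$-norm defines the same topology as $\|\cdot\|$.

For $u\in(0,1)$ put $\tau^\xi(u):=\inf\{t:\xi_t>u\}\in\T$. A player using $\xi$ draws $u$ uniformly and stops at $\tau^\xi(u)$. The set $\{u:\tau^\xi(u)>t\}$ is an interval with endpoints $\xi_t$ and $1$, so Fubini's theorem gives
\begin{equation}\label{area}
\|\xi-\zeta\|=\int_0^1\E|\tau^\xi(u)-\tau^\zeta(u)|\,du .
\end{equation}
A population using $\zeta\in\A$ generates the flow $m^\zeta_t(B):=\E[\one_B(X_t)(1-\zeta_t)]$ and the law $\mu^\zeta$ of $(\tau^\zeta,X_{\tau^\zeta})$ under $\P\otimes du$. Note that $\int_0^T|m^\xi_t-m^\zeta_t|(\R^d)dt\le\|\xi-\zeta\|$, so our estimates on controls also hold for the flows in total variation. Set
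\[
Y^\zeta_t:=\int_0^tf(s,X_s,m^\zeta_s)ds+g(X_t,\mu^\zeta),\qquad
J(\xi,\zeta):=\E\int_{[0,T]}Y^\zeta_t\,d\xi_t=\int_0^1\E\big[Y^\zeta_{\tau^\xi(u)}\big]du,
\]
and, for $\lambda\ge0$,
\[
J^\lambda(\xi,\zeta):=J(\xi,\zeta)+\lambda H(\xi),\qquad H(\xi):=\E\int_0^T\cE(\xi_t)dt .
\]

\begin{definition}
A \emph{best response} to $\zeta$ at temperature $\lambda$ is a maximizer of $J^\lambda(\cdot,\zeta)$ over $\A$. A \emph{$\lambda$-equilibrium} is a control which is a best response to itself.
\end{definition}

Thus $\xi$ is a $\lambda$-equilibrium exactly when $(\xi,m^\xi,\mu^\xi)$ solves the $\lambda$-SC-MFG of \cite{DDFX}.

\begin{lemma}\label{L:cont}
If $\|\zeta^n-\zeta\|\to0$, then $\mu^{\zeta^n}\to\mu^\zeta$ and $\int_0^T\!\int(1+|x|^p)|m^{\zeta^n}_t-m^\zeta_t|(dx)dt\to0$. The functions $H$ and $J$ are norm continuous on $\A$ and $\A\times\A$. The functions $H$ and $J^\lambda(\cdot,\zeta)$ are weakly upper semicontinuous.
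\end{lemma}

\begin{proof}
By \eqref{area}, norm convergence of controls implies convergence of the stopping times in $\P\otimes du$-measure. The double integral is at most $\E\int_0^T(1+|X_t|^p)|\zeta^n_t-\zeta_t|dt$. The first two assertions therefore follow from the continuity of $X,f,g,\cE$ and dominated convergence, with the integrable bound $C(1+\sup_t|X_t|^p)$. A concave continuous function on a closed convex set is weakly upper semicontinuous.
\end{proof}

The next conditions are used only where they are invoked.

\begin{assumption}[Smooth terminal reward]\label{G}
For every $\mu$, the function $g(\cdot,\mu)$ is $C^2$ with bounded Hessian.
\end{assumption}

In this case we set $h^\zeta(t,x):=f(t,x,m^\zeta_t)+\mathcal Lg(\cdot,\mu^\zeta)(t,x)$. By It\^o's formula,
\begin{equation}\label{dynkin}
J(\xi,\zeta)=\E[g(x_0,\mu^\zeta)]+\E\int_0^Th^\zeta(t,X_t)(1-\xi_t)dt .
\end{equation}

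\begin{assumption}[Lipschitz interaction]\label{Lip}
Assumption \ref{G} holds, and there is $L>0$ such that $|h^\zeta(t,x)-h^{\zeta'}(t,x)|\le L\|\zeta-\zeta'\|_{L^\infty}$ for all $t,x,\zeta,\zeta'$.
\end{assumption}

This bound holds, for instance, if $g$ does not depend on $\mu$ and $|f(t,x,m)-f(t,x,m')|\le C\int(1+|z|^p)|m-m'|(dz)$.

\section{Analysis of the vanishing entropy limit}\label{S3}

We first study the problem of one player. We then treat monotone games, non-degenerate diffusions and supermodular games.

\subsection{Preliminary results}
A \emph{reward process} is a continuous adapted process $Y$ with $\E\sup_t|Y_t|<\infty$. For a fee $a\in\R$, we call $\tau\in\T$ \emph{$a$-optimal} if it maximizes $\E[Y_\tau-a\tau]$. Such a time exists \cite[Theorem 2.2]{PS}.

\begin{lemma}\label{L:index}
Let $Y$ be a reward process. For every $a$ there is a smallest $a$-optimal time $\tau_a$, and there is an adapted nonincreasing process $I$, called the \emph{index} of $Y$, such that
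\begin{equation}\label{level}
\{\tau_a>t\}=\{I_t>a\}\qquad\text{for all $a$ and $t$.}
\end{equation}
The index is a.s.\ finite for $0<t<T$. Moreover:
\begin{enumerate}
\item If $Y'$ is a reward process and $t\mapsto Y_t-Y'_t+\delta t$ is nondecreasing, then $I'\le I+\delta$.
\item For every $a\in\R$ and $\tau\in\T$,
\begin{equation}\label{loss}
\E[Y_{\tau_a}-a\tau_a]-\E[Y_\tau-a\tau]\ge\E\int_{\tau\wedge\tau_a}^{\tau\vee\tau_a}|I_t-a|\,dt .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We repeatedly use the identity $Y_{\tau\vee\tau'}+Y_{\tau\wedge\tau'}=Y_\tau+Y_{\tau'}$.

\emph{Step 1.} Let $\tau,\tau'$ be $0$-optimal for reward processes $Z,Z'$ such that $Z-Z'$ is strictly increasing. Then
\[
\E[Z_{\tau\vee\tau'}-Z_\tau]\le0\le\E[Z'_{\tau'}-Z'_{\tau\wedge\tau'}]=\E[Z'_{\tau\vee\tau'}-Z'_\tau],
\]
which forces $\tau'\le\tau$ a.s. Choose a $q$-optimal time $\rho_q$ for each $q\in\mathbb Q$. By this comparison, $q\mapsto\rho_q$ is nonincreasing outside a null set. Put
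\[
\tau_a:=\sup_{q>a}\rho_q,\qquad I_t:=\sup\{q\in\mathbb Q:\rho_q>t\}\in[-\infty,\infty].
\]
Then \eqref{level} holds. Letting $q\downarrow a$ in the optimality inequality for $\rho_q$ shows that $\tau_a$ is $a$-optimal, and the comparison shows that it is the smallest such time. In the setting of (1), the comparison gives $\rho'_q\le\tau_a$ for $q>a+\delta$. Hence $\tau'_{a+\delta}\le\tau_a$, which proves (1). For $a>0$, optimality bounds both $a\E[\tau_a]$ and $a\E[T-\tau_{-a}]$ by $2\E\sup_t|Y_t|$. Letting $a\to\infty$ gives the finiteness of $I_t$.

\emph{Step 2.} To prove \eqref{loss}, we may take $a=0$, after replacing $Y_t$ by $Y_t-at$. For $c\ge0$ and $\rho\in\T$, the optimality of $\tau_c$ and $\tau_{-c}$ yields
\begin{align}
\E[Y_{\rho\vee\tau_c}-Y_\rho]&=\E[Y_{\tau_c}-Y_{\rho\wedge\tau_c}]\ge c\,\E[\rho\vee\tau_c-\rho],\label{up}\\
\E[Y_{\rho\wedge\tau_{-c}}-Y_\rho]&=\E[Y_{\tau_{-c}}-Y_{\rho\vee\tau_{-c}}]\ge c\,\E[\rho-\rho\wedge\tau_{-c}].\label{down}
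\end{align}
Fix $\theta>0$ and $N\in\mathbb N$. Let $\pi_j:=\tau\vee\tau_{j\theta}$ for $0\le j\le N$, and $\pi_{N+1}:=\tau$. Applying \eqref{up} with $c=j\theta$ and $\rho=\pi_{j+1}$, and summing, we get
\[
\E[Y_{\tau\vee\tau_0}-Y_\tau]\ge\sum_{j=0}^Nj\theta\,\E[\pi_j-\pi_{j+1}]=\theta\sum_{j=1}^N\E(\tau_{j\theta}-\tau)^+ .
\]
As $N\to\infty$ and then $\theta\to0$, the right side tends to $\int_0^\infty\E(\tau_c-\tau)^+dc=\E\int_\tau^TI_t^+dt$. The same argument with \eqref{down} and the times $\tau\wedge\tau_{-j\theta}$ gives
\[
\E[Y_{\tau\wedge\tau_0}-Y_\tau]\ge\int_0^\infty\E(\tau-\tau_{-c})^+dc=\E\int_0^\tau I_t^-dt .
\]
The sum of the two inequalities is \eqref{loss}.
\end{proof}

We denote by $I^\zeta$ the index of $Y^\zeta$. Under Assumption \ref{G}, it is also the index of $\int_0^\cdot h^\zeta(s,X_s)ds$, since the two processes have the same $a$-optimal times. Consequently,
\begin{equation}\label{comp}
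h^{\zeta'}\le h^\zeta+\delta\quad\Longrightarrow\quad I^{\zeta'}\le I^\zeta+\delta .
\end{equation}

\begin{lemma}\label{L:br}
For $\lambda\ge0$ and $\zeta\in\A$, define
\[
R_\lambda(\zeta)_t:=\Leb\{u\in(0,1):I^\zeta_t\le\lambda\cE'(u)\}.
\]
Then $\beta:=R_\lambda(\zeta)$ belongs to $\A$ and, for every $\xi\in\A$,
\begin{equation}\label{growth}
J^\lambda(\beta,\zeta)-J^\lambda(\xi,\zeta)\ge\E\int_0^T\int_{\xi_t\wedge\beta_t}^{\xi_t\vee\beta_t}|I^\zeta_t-\lambda\cE'(u)|\,du\,dt .
\end{equation}
For $\lambda>0$, $\beta$ is the only best response to $\zeta$. For $\lambda=0$, the largest best response is $\beta=\one_{\{I^\zeta\le0\}}$, and the smallest equals $\one_{\{I^\zeta<0\}}$ a.e.
\end{lemma}

\begin{proof}
Put $a(u):=\lambda\cE'(u)$. Fubini's theorem gives $\int_0^1\cE'(u)\tau^\xi(u)du=\int_0^T(\cE(1)-\cE(\xi_t))dt$, so
\[
J^\lambda(\xi,\zeta)=\lambda T\cE(1)+\int_0^1\E\big[Y^\zeta_{\tau^\xi(u)}-a(u)\tau^\xi(u)\big]du .
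\]
By \eqref{level}, $\beta$ is the distribution function of the nondecreasing map $u\mapsto\tau_{a(u)}$. Hence $\beta\in\A$ and $\tau^\beta(u)=\tau_{a(u)}$ for a.e.\ $u$. Apply \eqref{loss} with $a=a(u)$ and $\tau=\tau^\xi(u)$, and integrate in $u$. Up to a null set, $t$ lies between $\tau^\xi(u)$ and $\tau^\beta(u)$ exactly when $u$ lies between $\xi_t$ and $\beta_t$. This proves \eqref{growth}.

For $\lambda>0$, the integrand in \eqref{growth} vanishes for at most one $u$, which gives uniqueness. For $\lambda=0$, \eqref{growth} shows that every best response equals $\beta$ a.e.\ on $\{I^\zeta\ne0\}$. Finally, the controls $\one_{\{I^\zeta\le a\}}$, which stop at $\tau_a$, are optimal up to an error $|a|T$, and converge to $\one_{\{I^\zeta<0\}}$ as $a\uparrow0$. The limit is a best response by Lemma \ref{L:cont}.
\end{proof}

\subsection{\texorpdfstring{$\lambda$}{lambda}-stability under the Lasry--Lions condition}
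Define the Lasry--Lions form
\[
Q(\xi,\zeta):=J(\xi,\zeta)+J(\zeta,\xi)-J(\xi,\xi)-J(\zeta,\zeta).
\]

\begin{assumption}[Monotonicity]\label{Mon}
$Q(\xi,\zeta)\ge0$ for all $\xi,\zeta\in\A$.
\end{assumption}

This is the second half of \cite[Assumption 3.7]{DDFX}. We do not impose its first half, the uniqueness of best responses.

\begin{example}\label{E:price}
Let $g=0$ and $f(t,x,m)=f_0(x)+k(x)P(\int k\,dm)$, with a Lipschitz nonincreasing price function $P$. With $A^\xi_t:=\int k\,dm^\xi_t$, we have
\[
Q(\xi,\zeta)=\int_0^T\big(P(A^\zeta_t)-P(A^\xi_t)\big)(A^\xi_t-A^\zeta_t)dt\ge\frac1C\int_0^T|P(A^\xi_t)-P(A^\zeta_t)|^2dt .
\]
So the game is monotone, and $Q^{1/2}$ controls the error in the price.
\end{example}

\begin{theorem}\label{T:sel}
Under Assumptions \ref{A} and \ref{Mon}, there is a unique $\lambda$-equilibrium $\hat\xi^\lambda$ for each $\lambda>0$. The set of $0$-equilibria is nonempty and convex, and $H$ has a unique maximizer $\hat\xi^0$ on it. As $\lambda\to0$,
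\[
\|\hat\xi^\lambda-\hat\xi^0\|\to0\qquad\text{and}\qquad Q(\hat\xi^\lambda,\hat\xi^0)=o(\lambda).
\]
The associated measures converge as in Lemma \ref{L:cont}.
\end{theorem}

\begin{proof}
\emph{Step 1.} For all $\lambda\ge0$ and $\xi,\zeta\in\A$,
\begin{equation}\label{id}
J^\lambda(\xi,\zeta)-J^\lambda(\zeta,\zeta)=Q(\xi,\zeta)+J^\lambda(\xi,\xi)-J^\lambda(\zeta,\xi).
\end{equation}
Hence every $\lambda$-equilibrium $\xi$ satisfies Minty's inequalities
\begin{equation}\label{minty}
J^\lambda(\xi,\zeta)\ge J^\lambda(\zeta,\zeta)\qquad\text{for all }\zeta\in\A.
\end{equation}
Conversely, apply \eqref{minty} to $\zeta^s:=(1-s)\xi+s\zeta$. Concavity in the first variable gives $J^\lambda(\xi,\zeta^s)\ge J^\lambda(\zeta,\zeta^s)$, and letting $s\downarrow0$ shows that $\xi$ is a $\lambda$-equilibrium.

Each inequality in \eqref{minty} defines a convex, weakly compact set of controls $\xi$. Any finitely many of these sets intersect. Indeed, by Kakutani's theorem the game restricted to the convex hull of the corresponding $\zeta$'s has an equilibrium, to which \eqref{id} applies. The set of $\lambda$-equilibria is therefore nonempty, convex and weakly compact. For two distinct equilibria with $\lambda>0$, the left side of \eqref{id} would be negative and the right side positive, so there is only one. Since $H$ is strictly concave and weakly upper semicontinuous, $\hat\xi^0$ exists and is unique.

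\emph{Step 2.} By \eqref{id} at temperature $0$ and the optimality of $\hat\xi^\lambda$,
\begin{equation}\label{basic}
\begin{aligned}
0\le Q(\hat\xi^\lambda,\hat\xi^0)+\big[J(\hat\xi^0,\hat\xi^0)-J(\hat\xi^\lambda,\hat\xi^0)\big]
&=J(\hat\xi^0,\hat\xi^\lambda)-J(\hat\xi^\lambda,\hat\xi^\lambda)\\
&\le\lambda\big(H(\hat\xi^\lambda)-H(\hat\xi^0)\big),
\end{aligned}
\end{equation}
and the bracket is nonnegative. Let $\hat\xi^{\lambda_n}\to\xi$ weakly, with $\lambda_n\to0$. As $H$ is bounded, we can pass to the limit in \eqref{minty}, so $\xi$ is a $0$-equilibrium. Also $H(\xi)\ge\limsup_nH(\hat\xi^{\lambda_n})\ge H(\hat\xi^0)$ by \eqref{basic}, so $\xi=\hat\xi^0$. It follows that $\hat\xi^\lambda\to\hat\xi^0$ weakly and $H(\hat\xi^\lambda)\to H(\hat\xi^0)$. Now \eqref{basic} gives $Q(\hat\xi^\lambda,\hat\xi^0)=o(\lambda)$.

\emph{Step 3.} The function $D(y,z):=\cE(\frac{y+z}2)-\frac12\cE(y)-\frac12\cE(z)$ is nonnegative, and is bounded away from zero on $\{|y-z|\ge\theta\}$ for each $\theta>0$. By Step 2 and weak upper semicontinuity,
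\[
\limsup_{\lambda\to0}\E\int_0^TD(\hat\xi^\lambda_t,\hat\xi^0_t)dt=\limsup_{\lambda\to0}H\Big(\frac{\hat\xi^\lambda+\hat\xi^0}2\Big)-H(\hat\xi^0)\le0 .
\]
Thus $\hat\xi^\lambda\to\hat\xi^0$ in measure, and hence in norm.
\end{proof}

\begin{example}
Let $f=\frac12-m(\R^d)$ and $g=0$. Every control with $\E\xi_t=\frac12$ for $t<T$ is a $0$-equilibrium. There are no others, because $Q$ vanishes between $0$-equilibria by \eqref{id}. If $x_0$ is not constant, there is a continuum of equilibria. By Jensen's inequality, the selected one is $\hat\xi^0_t=\frac12$ for $t<T$.
\end{example}

To quantify the convergence, put
\[
w(\delta):=\E\int_0^T\one_{\{|I^{\hat\xi^0}_t|\le\delta\}}dt,\qquad\delta\ge0 .
\]
By \eqref{level}, this measures how much the mean stopping time of a player facing $\hat\xi^0$ changes when a subsidy $\delta$ per unit of time is replaced by a fee $\delta$. By Lemma \ref{L:br}, $w(0)=0$ if and only if the best response to $\hat\xi^0$ at temperature $0$ is unique. In particular, $w(0)=0$ under the hypotheses of \cite[Theorem 3.10(2)]{DDFX}.

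\begin{theorem}\label{T:rate}
Let Assumptions \ref{A} and \ref{Mon} hold, and suppose that $w(0)=0$. Put $\ell:=1+|\cE'|$. Then, for every $\lambda>0$,
\begin{equation}\label{rate}
\|\hat\xi^\lambda-\hat\xi^0\|+\frac1\lambda Q(\hat\xi^\lambda,\hat\xi^0)\le\int_0^1\ell(u)\,w(\lambda\ell(u))\,du .
\end{equation}
In particular, if $w(\delta)\le K\delta^\alpha$ for all $\delta>0$ and some $\alpha\in(0,1]$, and $\cE'\in L^{1+\alpha}(0,1)$, then
\[
\|\hat\xi^\lambda-\hat\xi^0\|\le K'\lambda^\alpha,\qquad Q(\hat\xi^\lambda,\hat\xi^0)\le K'\lambda^{1+\alpha},\qquad K':=K\int_0^1\ell^{1+\alpha}du .
\]
\end{theorem}

\begin{proof}
Write $I=I^{\hat\xi^0}$, and let $S_t$ be the interval between $\hat\xi^\lambda_t$ and $\hat\xi^0_t$. Since $w(0)=0$, we have $\hat\xi^0=R_0(\hat\xi^0)$. By \eqref{growth}, the bracket in \eqref{basic} is at least $\E\int_0^T\int_{S_t}|I_t|\,du\,dt$. Also $H(\hat\xi^\lambda)-H(\hat\xi^0)\le\E\int_0^T\int_{S_t}|\cE'(u)|\,du\,dt$. Therefore
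\begin{align*}
\lambda\|\hat\xi^\lambda-\hat\xi^0\|+Q(\hat\xi^\lambda,\hat\xi^0)
&\le\E\int_0^T\int_{S_t}\big(\lambda\ell(u)-|I_t|\big)du\,dt\\
&\le\int_0^1\lambda\ell(u)\,\E\int_0^T\one_{\{|I_t|\le\lambda\ell(u)\}}dt\,du .\qedhere
\end{align*}
\end{proof}

The right side of \eqref{rate} tends to zero by dominated convergence. The next example shows that the orders are optimal, for every entropy covered by the theorem.

\begin{example}[Sharpness]\label{E:sharp}
Let $\psi(y):=\Leb\{u:\cE'(u)<y\}$, so that $1-R_\lambda(\zeta)=\psi(I^\zeta/\lambda)$. The function $\psi$ is continuous and nondecreasing, with $\psi(0)\in(0,1)$. Fix $r\in(0,1]$ with $\psi(-2r)>0$ and $\psi(r)<1$. In any game without interaction and with $w(0)=0$, the control $\hat\xi^0$ takes values in $\{0,1\}$, and therefore
\begin{equation}\label{lower}
\|\hat\xi^\lambda-\hat\xi^0\|\ge\min\{\psi(-r),1-\psi(r)\}\,w(r\lambda).
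\end{equation}

Now let $d=T=1$, $b=\sigma=g=0$, $x_0\in(0,1]$, and $f=-x-k(x)\int k\,dm$, where $k:\R\to[0,1]$ is continuous. The game is monotone, and stopping at once is the only unregularized best response to any population. Hence $\hat\xi^0\equiv1$, its index is $-x_0$ on $[0,1)$, and $w(\delta)=\P(x_0\le\delta)$. For $k=0$, \eqref{lower} shows that the order $\lambda^\alpha$ is attained. It also shows that the convergence can be arbitrarily slow, even under the hypotheses of \cite[Theorem 3.10(2)]{DDFX}.

Next take $\P(x_0\le x)=x^\alpha$ and $k(x)=x^{(1-\alpha)/2}$ on $[0,1]$. By the intermediate value theorem, some $A\in[0,1]$ solves
\[
A=\E\big[k(x_0)\,\psi\big(-(x_0+k(x_0)A)/\lambda\big)\big].
\]
By Lemma \ref{L:br}, the equilibrium is $1-\hat\xi^\lambda_t=\psi(-(x_0+k(x_0)A)/\lambda)$ for $t<1$, and $Q(\hat\xi^\lambda,\hat\xi^0)=A^2$. Let $\lambda\le1$ and $\delta:=r\lambda$. Either $A>\delta^{(1+\alpha)/2}$, or $x_0+k(x_0)A\le2\delta$ on $\{x_0\le\delta\}$. In the second case,
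\[
A\ge\psi(-2r)\,\E[k(x_0)\one_{\{x_0\le\delta\}}]=\psi(-2r)\frac{2\alpha}{1+\alpha}\,\delta^{(1+\alpha)/2}.
\]
In both cases $Q(\hat\xi^\lambda,\hat\xi^0)\ge\lambda^{1+\alpha}/C$. Since $\alpha$ may be arbitrarily small, $o(\lambda)$ in Theorem \ref{T:sel} cannot be replaced by a higher power of $\lambda$.
\end{example}

\subsection{The linear rate for non-degenerate diffusions}
We now derive from conditions on the data the bound
\begin{equation}\label{M}\tag{M}
\E\int_0^T\one_{\{a-\delta<I^\zeta_t\le a\}}dt\le M\delta\qquad\text{for all }\zeta\in\A,\ a\in\R,\ \delta>0 .
\end{equation}
The left side equals $\E[\tau_{a-\delta}-\tau_a]$, and \eqref{M} implies $w(\delta)\le2M\delta$. In Section \ref{S4} we also use the stronger bound
\begin{equation}\label{Mp}\tag{M$'$}
\P(a-\delta<I^\zeta_t\le a)\le M'\delta\qquad\text{for all }\zeta\in\A,\ a\in\R,\ \delta>0,\ t\in[0,T].
\end{equation}

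\begin{assumption}[Non-degeneracy]\label{ND}
Assumption \ref{G} holds, and there are constants $K,c_0>0$ and a unit vector $\e$ such that, for every $\zeta\in\A$ and $h=h^\zeta$:
\begin{enumerate}
\item $b,\sigma,h$ are $C^2$ in $x$, with first and second derivatives bounded by $K$, and $|h(t,0)|\le K$. The functions $b,\sigma$ are $K$-Lipschitz in $t$. For some nondecreasing $\nu:[0,T]\to[0,K]$, which may depend on $\zeta$,
\[
|h(t,x)-h(s,x)|\le(1+|x|)(\nu(t)-\nu(s)),\qquad s\le t .
\]
\item $\e\cdot\nabla_xh\ge c_0$, and $h(s,X_s^{t,x+r\e})\ge h(s,X^{t,x}_s)$ a.s.\ for all $x$, $t\le s$ and $r>0$.
\item There is a measurable function $\eta$ such that a.s.\ $\sigma(t,X_t)\eta(t,X_t)=\e$ for all $t$, and
\[
\E\Big[\sup_{t\le T}\,(1+|X_t|^2)|\eta(t,X_t)|^2\Big]<\infty .
\]
\end{enumerate}
\end{assumption}

Condition (1) allows the jumps in time caused by simultaneous exits.

\begin{example}\label{E:diff}
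In Example \ref{E:price}, let $d=1$ and let $b,\sigma$ be as in (1). Let $f_0,k\in C^2$ have bounded first and second derivatives, let $P$ be bounded, and suppose $f_0'(x)+k'(x)P(y)\ge c_0$ for all $x,y$. By It\^o's formula,
\[
A^\zeta_t=\E k(x_0)+\E\int_0^t\mathcal Lk(s,X_s)(1-\zeta_s)ds-\E\int_{[0,t]}k(X_s)d\zeta_s .
\]
So the variation of $A^\zeta$ is bounded uniformly in $\zeta$, which gives (1). Condition (2) holds because scalar solutions do not cross. Condition (3) holds for every square integrable $x_0$ if $|\sigma|$ is bounded away from zero. It also holds for a geometric Brownian motion with $x_0>0$ and $\E[x_0^{-2}]<\infty$. This covers the exit game with revenue $xP(\int z\,m(dz))$, $P\ge c_0$, and a constant operating cost.
\end{example}

\begin{theorem}\label{T:diff}
Under Assumptions \ref{A} and \ref{ND}, the bound \eqref{M} holds for some $M<\infty$. The bound \eqref{Mp} holds for some $M'<\infty$ if, in addition:
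\begin{enumerate}
\item[(a)] the conditional law of $\e\cdot x_0$ given $x_0-(\e\cdot x_0)\e$ has a density bounded by $K$;
\item[(b)] for some $c_2>0$, $h^\zeta(s,X^{0,x+r\e}_s)\ge h^\zeta(s,X^{0,x}_s)+c_2r$ a.s.\ for all $\zeta,s,x$ and $r>0$.
\end{enumerate}
\end{theorem}

In Example \ref{E:diff}, condition (b) holds with $c_2=c_0\exp(-KT)$ when $\sigma$ is constant.

\begin{proof}
Fix $\zeta$ and write $h=h^\zeta$. No constant below depends on $\zeta$ or $a$. Let
\[
v_a(t,x):=\sup_{\tau\in\T,\ \tau\ge t}\E\int_t^\tau\big(h(s,X^{t,x}_s)-a\big)ds\ge0 .
\]
We show that lowering the fee by $\delta$ raises the value by only $O(\delta^2)$ on the stopping region.

\emph{Step 1.} We record three estimates:
\begin{gather}
|v_a(t,x)-v_a(t,y)|\le C(T-t)|x-y|,\qquad v_a(t,\cdot)+C|\cdot|^2\text{ is convex},\label{space}\\
|v_a(t+\theta,x)-v_a(t,x)|\le C(1+|x|+|a|)\theta .\label{time}
\end{gather}
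Those in \eqref{space} hold for the payoff of each fixed $\tau$, by the bounds on the derivatives of $h$ and the standard flow estimates
\[
\E|X^{t,x+z}_s-X^{t,x}_s|^2+\E|X^{t,x+z}_s+X^{t,x-z}_s-2X^{t,x}_s|\le C|z|^2.
\]
They pass to the supremum. For \eqref{time}, observe that $v_a(t+\theta,x)$ is the value at $(t,x)$ of the problem with horizon $T-\theta$ and data $(b,\sigma,h)(\cdot+\theta,\cdot)$. Shifting $b,\sigma$ changes the state by at most $C\theta$ in $L^2$. Shifting $h$ changes each payoff by at most $C(1+|x|)\theta$, because $\int_0^{T-\theta}(\nu(s+\theta)-\nu(s))ds\le K\theta$. Replacing $\tau$ by $\tau\wedge(T-\theta)$ changes it by at most $C(1+|x|+|a|)\theta$.

We also use dynamic programming \cite[Chapter 3]{Kry}: from any initial condition, the process $\int_t^s(h(s',X_{s'})-a)ds'+v_a(s,X_s)$, $s\ge t$, is a supermartingale, and the smallest optimal time is the first zero of $v_a(s,X_s)$.

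\emph{Step 2.} We compare a change of fee with a change of position. Let $Z$ be an It\^o process with $Z_t=0$, whose drift and volatility are bounded by $C(1+|Z|)$. For any stopping time $\tau\in[t,T]$, It\^o's formula gives $\E|Z_{s\wedge\tau}|^2\le C\E[\tau-t]+C\int_t^s\E|Z_{s'\wedge\tau}|^2ds'$. By Gronwall's lemma,
\begin{equation}\label{Z}
\sup_{s\in[t,T]}\E|Z_{s\wedge\tau}|^2\le C\,\E[\tau-t].
\end{equation}

First take $Z=(X^{t,x}-x)/(1+|x|)$. Since $|h(s,X^{t,x}_s)|\le C(1+|x|)(1+|Z_s|^2)$, we get $\E\int_t^\tau|h(s,X_s^{t,x})|ds\le C_1(1+|x|)\E[\tau-t]$. Hence, for $t<T$,
\begin{equation}\label{range}
v_a(t,x)=0\ \text{ if }a\ge C_1(1+|x|),\qquad v_a(t,x)>0\ \text{ if }a<-C_1(1+|x|).
\end{equation}

Next take $Z=(X^{t,x+r\e}-X^{t,x})/r-\e$, with $r>0$. Let $\rho$ be the minimum of $\tau$ and the first time at which $|Z|\ge c_0/(2K)$. Applying \eqref{Z} to $\rho$ gives $\P(\rho<\tau)\le C\E[\rho-t]$, and so
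\[
\E[\tau-t]\le\E[\rho-t]+T\,\P(\rho<\tau)\le C\,\E[\rho-t].
\]
The difference $h(s,X^{t,x+r\e}_s)-h(s,X^{t,x}_s)$ is always nonnegative, and before $\rho$ it is at least $c_0r-Kr|Z_s|\ge c_0r/2$. Its expected integral over $[t,\tau]$ is therefore at least $c_1r\,\E[\tau-t]$, for a constant $c_1>0$. Consequently,
\begin{equation}\label{shift}
v_{a-c_1r}(t,x)\le v_a(t,x+r\e).
\end{equation}

\emph{Step 3.} Suppose that $v_a(t,x)=0$ and that $\sigma(t,x)\eta=\e$ for some $\eta\in\R^{d_1}$. We claim that
\begin{equation}\label{quad}
v_a(t,x+r\e)\le C(1+|x|^2+|a|)|\eta|^2r^2,\qquad r>0 .
\end{equation}
Put $\theta:=r^2|\eta|^2$. If $\theta>T-t$, then \eqref{space} gives $v_a(t,x+r\e)\le C\sqrt\theta\,r=C|\eta|r^2$. This implies \eqref{quad}, because $1=|\e|\le C(1+|x|)|\eta|$.

If $\theta\le T-t$, the supermartingale property gives $\E v_a(t+\theta,X^{t,x}_{t+\theta})\le C(1+|x|+|a|)\theta$. With $\Delta:=W_{t+\theta}-W_t$, we have $\E|X^{t,x}_{t+\theta}-x-\sigma(t,x)\Delta|\le C(1+|x|)\theta$. Thus, by \eqref{space} and \eqref{time},
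\[
\E v_a(t,x+\sigma(t,x)\Delta)\le C(1+|x|+|a|)\theta .
\]
The variable $N:=\eta\cdot\Delta/(r|\eta|^2)$ is standard normal, and $\E[\sigma(t,x)\Delta\mid N]=rN\e$. The conditional Jensen inequality for the convex function $z\mapsto v_a(t,x+z)+C|z|^2$ yields
\[
\E v_a(t,x+rN\e)\le\E v_a(t,x+\sigma(t,x)\Delta)+C\,\E|\sigma(t,x)\Delta|^2\le C(1+|x|^2+|a|)\theta .
\]
The function $v_a(t,\cdot)$ is nonnegative and nondecreasing in the direction $\e$. So the left side is at least $\P(N\ge1)\,v_a(t,x+r\e)$, and \eqref{quad} follows.

\emph{Step 4.} Let $\delta\in(0,1]$, and let $(t,x,\eta)$ be as in Step 3. If $v_{a-2\delta}(t,x)>0$, then $t<T$, and \eqref{range} gives $|a|\le2+C_1(1+|x|)$. By \eqref{shift} and \eqref{quad} with $r=2\delta/c_1$, we have in all cases
\[
v_{a-2\delta}(t,x)\le C(1+|x|^2)|\eta|^2\delta^2 .
\]
This applies at $(\tau_a,X_{\tau_a})$. We have $\tau_a\le\tau_{a-\delta}$, and $\E\int_{\tau_a}^{\tau_{a-\delta}}(h(s,X_s)-a+\delta)ds\ge0$ by the optimality of $\tau_{a-\delta}$. Using the supermartingale property and condition (3), we obtain
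\[
\delta\,\E[\tau_{a-\delta}-\tau_a]\le\E\int_{\tau_a}^{\tau_{a-\delta}}\big(h(s,X_s)-a+2\delta\big)ds\le\E\,v_{a-2\delta}(\tau_a,X_{\tau_a})\le C\delta^2 .
\]
This is \eqref{M} for $\delta\le1$. Larger $\delta$ follow by subdividing the interval.

\emph{Step 5.} Assume (a) and (b), and fix $t$. Let $p_a(x)$ be the probability that the first zero of $s\mapsto v_a(s,X^{0,x}_s)$ occurs after $t$. By (b) and Lemma \ref{L:index}(1), $p_a$ is nondecreasing in the direction $\e$, and $p_{a-\delta}(x)\le p_a(x+\delta\e/c_2)$. As $0\le p_a\le1$, the integral of $p_a(\cdot+\delta\e/c_2)-p_a$ along any line parallel to $\e$ is at most $\delta/c_2$. By (a),
\[
\P(a-\delta<I^\zeta_t\le a)=\E[p_{a-\delta}(x_0)-p_a(x_0)]\le K\delta/c_2 .\qedhere
\]
\end{proof}

\begin{corollary}\label{C:lin}
Let Assumptions \ref{A} and \ref{Mon} hold, with $\cE'\in L^2(0,1)$. Suppose that \eqref{M} holds, as it does under Assumption \ref{ND}. Then, for every $\lambda>0$,
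\[
\|\hat\xi^\lambda-\hat\xi^0\|\le2M\lambda\int_0^1\ell^2du,\qquad
\sup_{\xi\in\A}J(\xi,\hat\xi^\lambda)-J(\hat\xi^\lambda,\hat\xi^\lambda)\le M\lambda^2\int_0^1|\cE'|^2du .
\]
\end{corollary}

\begin{proof}
The first bound is Theorem \ref{T:rate} with $\alpha=1$. For $Y=Y^{\hat\xi^\lambda}$, the optimality of $\tau_a$ and \eqref{M} give $\E[Y_{\tau_0}-Y_{\tau_a}]\le a\,\E[\tau_0-\tau_a]\le Ma^2$. Take $a=\lambda\cE'(u)$ and integrate in $u$ to get the second.
\end{proof}

The order $\lambda$ is optimal in this class too. Take $X=x_0+W$ in dimension one, with $x_0$ standard normal, $f=x$ and $g=0$. Then $I_t=x_0+\tilde I_t$, where $\tilde I$ is the index for the initial state $0$ and is independent of $x_0$. Hence $w(\delta)\ge\delta/C$ for $\delta\le1$, and \eqref{lower} applies.

\subsection{\texorpdfstring{$\lambda$}{lambda}-stability in the supermodular case}
We now drop both Assumption \ref{Mon} and Assumption \ref{ND}.

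\begin{assumption}[Supermodularity]\label{Sup}
Assumption \ref{G} holds, and $h^\zeta\ge h^{\zeta'}$ whenever $\zeta\le\zeta'$.
\end{assumption}

This order property is the one derived from \cite[Assumption 4.3(2)--(3)]{DDFX} in the proof of Theorem 4.6 there. Again, best responses need not be unique.

For a fee $c\in\R$, consider the game with running reward $f-c$, whose index is $I^\zeta-c$. By Lemma \ref{L:br} and \eqref{comp}, its largest and smallest best responses are nondecreasing in $(\zeta,c)$. The set $\A$ is a complete lattice, because it is closed in $L^1$ and stable under finite maxima and minima. By Tarski's theorem \cite{Tar}, a nondecreasing map $B$ on $\A$ has the largest fixed point $\sup\{\zeta:\zeta\le B(\zeta)\}$ and the smallest fixed point $\inf\{\zeta:\zeta\ge B(\zeta)\}$. So for each $\lambda\ge0$ there is an earliest (largest) equilibrium $\underline\xi^{\lambda,c}$ and a latest (smallest) equilibrium $\overline\xi^{\lambda,c}$. Both are nondecreasing in $c$. Moreover, if $\beta$ is any best response to $\zeta$ in this game, then
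\begin{equation}\label{tarski}
\zeta\le\beta\ \Longrightarrow\ \zeta\le\underline\xi^{\lambda,c},\qquad\qquad\zeta\ge\beta\ \Longrightarrow\ \zeta\ge\overline\xi^{\lambda,c}.
\end{equation}

For $0<\lambda<\frac12$, with $L$ as in Assumption \ref{Lip}, put
\[
\delta_\lambda:=\lambda\big(1+L+|\cE'(\lambda)|+|\cE'(1-\lambda)|\big).
\]
Since $\cE'$ is monotone and integrable, $\delta_\lambda\to0$ as $\lambda\to0$. We have $\delta_\lambda=O(\lambda)$ if $\cE'$ is bounded, and $\delta_\lambda=O(\lambda\log(1/\lambda))$ for the cumulative residual entropy.

\begin{theorem}\label{T:sup}
Let Assumptions \ref{A}, \ref{Lip} and \ref{Sup} hold. Let $(\xi^{\lambda,c})$ be either the family of earliest equilibria or the family of latest equilibria. Then
\begin{equation}\label{sandwich}
\xi^{0,c-\delta_\lambda}-\lambda\le\xi^{\lambda,c}\le\xi^{0,c+\delta_\lambda}+\lambda,\qquad c\in\R,\quad0<\lambda<\tfrac12 .
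\end{equation}
Consequently:
\begin{enumerate}
\item for all but countably many $c$, $\|\xi^{\lambda,c}-\xi^{0,c}\|\to0$ as $\lambda\to0$;
\item for almost every $c$, $\|\xi^{\lambda,c}-\xi^{0,c}\|=O(\delta_\lambda)$ as $\lambda\to0$;
\item for every $N>0$, $\int_{-N}^N\|\xi^{\lambda,c}-\xi^{0,c}\|\,dc\le2T(\delta_\lambda+N\lambda)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\delta=\delta_\lambda$, and let $(\lambda_1,\lambda_2)$ be either $(0,\lambda)$ or $(\lambda,0)$.

\emph{Step 1.} Let $|\zeta-\zeta'|\le\lambda$. Let $\beta$ be a best response to $\zeta$ at temperature $\lambda_1$ and fee $c$, and $\beta'$ a best response to $\zeta'$ at temperature $\lambda_2$ and fee $c+\delta$. We claim that $\beta\le\beta'+\lambda$.

Put $S:=I^\zeta-c$ and $S':=I^{\zeta'}-c-\delta$. By Assumption \ref{Lip} and \eqref{comp},
\[
S'\le S-\lambda\big(1+|\cE'(\lambda)|+|\cE'(1-\lambda)|\big).
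\]
We use Lemma \ref{L:br}, arguing $\P\otimes dt$-a.e. If $\lambda_1=0$ and $\beta_t>0$, then $S_t\le0$, so $S'_t\le\lambda\cE'(1-\lambda)$ and $\beta'_t\ge1-\lambda$. If $\lambda_2=0$ and $\beta_t>\lambda$, then $S_t\le\lambda\cE'(\lambda)$, so $S'_t<0$ and $\beta'_t=1$. In the remaining cases $\beta_t\le\lambda$, and the claim follows.

\emph{Step 2.} We show that $\xi^{\lambda_1,c}\le\xi^{\lambda_2,c+\delta}+\lambda$ for all $c$, which is \eqref{sandwich}.

For the earliest equilibria, take $\zeta=\beta=\xi^{\lambda_1,c}$, and let $\zeta'\in\A$ equal $(\zeta-\lambda)^+$ on $[0,T)$. Step 1 gives $\zeta'\le\beta'$, so $\zeta'\le\xi^{\lambda_2,c+\delta}$ by \eqref{tarski}.

For the latest equilibria, take $\zeta'=\beta'=\xi^{\lambda_2,c+\delta}$ and $\zeta=(\zeta'+\lambda)\wedge1$. Step 1 gives $\beta\le\zeta$, so $\xi^{\lambda_1,c}\le\zeta$ by \eqref{tarski}.

\emph{Step 3.} The function $\phi(c):=\|\xi^{0,c}\|$ is nondecreasing, with values in $[0,T]$. Since $\xi^{0,c-\delta}\le\xi^{0,c}\le\xi^{0,c+\delta}$, \eqref{sandwich} gives
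\[
\|\xi^{\lambda,c}-\xi^{0,c}\|\le\phi(c+\delta)-\phi(c-\delta)+T\lambda .
\]
This proves (1) at the continuity points of $\phi$, and (2) at its points of differentiability. Claim (3) follows from $\int_\R(\phi(c+\delta)-\phi(c-\delta))dc\le2T\delta$.
\end{proof}

\begin{example}[Sharpness]
Let $T=1$, $g=0$, $f=m(\R^d)-1$ and $\cE(z)=-z\log z$. For $c\le0$, the latest $0$-equilibrium is to stay until time $1$. Let $\xi$ be any equilibrium with fee $c$ and $\lambda\in(0,1)$. The reward $h^\xi(t)=-\E\xi_t$ is deterministic, nonincreasing and right-continuous, so it equals its own index on $[0,1)$. By Lemma \ref{L:br}, $z=\xi_t$ is deterministic and solves
\[
z=\min\{1,\exp((z+c)/\lambda-1)\}.
\]
If $z<1$, then $z>0$ and $z\ge\exp(c/\lambda)\,z/\lambda$, which forces $c\le\lambda\log\lambda$. So for $\lambda\log\lambda<c\le0$ the only $\lambda$-equilibrium is $\xi\equiv1$, and $\|\overline\xi^{\lambda,c}-\overline\xi^{0,c}\|=1$. Thus $c=0$ is an exceptional value in (1), and the order $\lambda\log(1/\lambda)$ in (3) is attained.
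\end{example}

\section{Fictitious play uniformly in the temperature}\label{S4}

We return to monotone games, and show that under \eqref{M} the bias can be reduced without worsening the bound on the number of iterations. Given $\lambda\ge0$, $\bar\xi^0\in\A$ and steps $\gamma_n\in(0,1]$ with $\gamma_0=1$, define
\[
\xi^{n+1}:=R_\lambda(\bar\xi^n),\qquad\bar\xi^{n+1}:=(1-\gamma_n)\bar\xi^n+\gamma_n\xi^{n+1}.
\]
The choice $\gamma_n=1/(n+1)$ is Algorithm 1 of \cite{DDFX}. The exploitability is
\[
\varepsilon_n:=J^\lambda(\xi^{n+1},\bar\xi^n)-J^\lambda(\bar\xi^n,\bar\xi^n).
\]
For the second part of the theorem, we need a Lipschitz bound of total variation type:
\begin{equation}\label{TV}
\int_0^T\sup_x|h^\zeta(t,x)-h^{\zeta'}(t,x)|^2dt\le L^2\int_0^T\big(\E|\zeta_t-\zeta'_t|\big)^2dt,\qquad\zeta,\zeta'\in\A .
\end{equation}
Both Assumption \ref{Lip} and \eqref{TV} hold in Example \ref{E:diff} when $k$ is bounded.

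\begin{theorem}\label{T:fp}
Let Assumptions \ref{A}, \ref{Lip} and \ref{Mon} hold, together with \eqref{M}. For every $\lambda\ge0$, every initialization and every $n\ge1$, we have $\|\bar\xi^n-\hat\xi^\lambda\|^2\le4M\varepsilon_n$, and the following statements hold.
\begin{enumerate}
\item If $\gamma_n=1/(n+1)$, then $\varepsilon_n\le ML^2(1+\log n)/n$. If $\gamma_n=2/(n+2)$, then $\varepsilon_n\le4ML^2/(n+1)$.
\item Assume also \eqref{Mp} and \eqref{TV}, and put $\Lambda:=(2M'L)^2$. If $\gamma_n=1/(n+1)$, then $\varepsilon_n\le M'L^2T\exp(\Lambda)/n$. If $\gamma_n=\gamma:=\min\{1,1/(2\Lambda)\}$ for $n\ge1$, then
\[
\varepsilon_n\le M'L^2T\,(1-\gamma/2)^{n-1}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1.} Let $\xi,\zeta\in\A$ and $\beta=R_\lambda(\zeta)$, and let $\kappa\in L^2(0,T)$ be nonnegative. By \eqref{growth},
\begin{equation}\label{dual}
\int_0^T\kappa_t\,\E|\xi_t-\beta_t|\,dt-\big[J^\lambda(\beta,\zeta)-J^\lambda(\xi,\zeta)\big]\le\sup_{a\in\R}\E\int_0^T\big(\kappa_t-|I^\zeta_t-a|\big)^+dt .
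\end{equation}
Since $\int_\R(y-|s|)^+ds=y^2$ for $y\ge0$, the right side is at most $M\|\kappa\|_{L^\infty}^2$ under \eqref{M}, and at most $M'\int_0^T\kappa_t^2dt$ under \eqref{Mp}. Choosing $\kappa_t=\|\xi-\beta\|/(2M)$ in the first case and $\kappa_t=\E|\xi_t-\beta_t|/(2M')$ in the second, we obtain, respectively,
\begin{equation}\label{qg}
J^\lambda(\beta,\zeta)-J^\lambda(\xi,\zeta)\ge\frac{\|\xi-\beta\|^2}{4M},\qquad
J^\lambda(\beta,\zeta)-J^\lambda(\xi,\zeta)\ge\frac1{4M'}\int_0^T\big(\E|\xi_t-\beta_t|\big)^2dt .
\end{equation}
By \eqref{M}, $\hat\xi^\lambda=R_\lambda(\hat\xi^\lambda)$ also for $\lambda=0$. Hence \eqref{id} and \eqref{qg} give
\[
\varepsilon_n\ge J^\lambda(\hat\xi^\lambda,\bar\xi^n)-J^\lambda(\bar\xi^n,\bar\xi^n)\ge J^\lambda(\hat\xi^\lambda,\hat\xi^\lambda)-J^\lambda(\bar\xi^n,\hat\xi^\lambda)\ge\frac{\|\bar\xi^n-\hat\xi^\lambda\|^2}{4M}.
\]

\emph{Step 2.} Write $\zeta=\bar\xi^n$, $\zeta'=\bar\xi^{n+1}$, $\beta=\xi^{n+1}$ and $\beta'=\xi^{n+2}$. The function $D:=J(\cdot,\zeta')-J(\cdot,\zeta)$ is affine, and
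\[
\varepsilon_{n+1}=\big[J^\lambda(\beta,\zeta)-J^\lambda(\zeta',\zeta)\big]+\big[D(\beta)-D(\zeta')\big]+r_n,
\]
where
\[
r_n:=D(\beta')-D(\beta)-\big[J^\lambda(\beta,\zeta)-J^\lambda(\beta',\zeta)\big].
\]
In the expression for $\varepsilon_{n+1}$, the first bracket is at most $(1-\gamma_n)\varepsilon_n$ by concavity. Since $\beta-\zeta'=\frac{1-\gamma_n}{\gamma_n}(\zeta'-\zeta)$, the second equals $-\frac{1-\gamma_n}{\gamma_n}Q(\zeta,\zeta')\le0$. Therefore
\begin{equation}\label{rec}
\varepsilon_{n+1}\le(1-\gamma_n)\varepsilon_n+r_n .
\end{equation}
By \eqref{dynkin}, $r_n$ is at most the left side of \eqref{dual} with $\xi=\beta'$ and $\kappa_t:=\sup_x|h^{\zeta'}(t,x)-h^\zeta(t,x)|$.

\emph{Step 3.} Assumption \ref{Lip} gives $\kappa_t\le L\gamma_n$, so $r_n\le ML^2\gamma_n^2$. For the two choices of steps in (1), \eqref{rec} yields
\[
(n+1)\varepsilon_{n+1}\le n\varepsilon_n+\frac{ML^2}{n+1}
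\qquad\text{and}\qquad
(n+1)(n+2)\varepsilon_{n+1}\le n(n+1)\varepsilon_n+4ML^2,
\]
respectively. Summing from $n=0$ proves (1).

Under \eqref{Mp} and \eqref{TV}, we have $r_n\le M'L^2\gamma_n^2\int_0^T(\E|\beta_t-\zeta_t|)^2dt$. In particular, $\varepsilon_1\le M'L^2T$. By \eqref{qg} we also have $r_n\le\Lambda\gamma_n^2\varepsilon_n$, so
\[
\varepsilon_{n+1}\le(1-\gamma_n+\Lambda\gamma_n^2)\,\varepsilon_n .
\]
For the constant step, the factor is at most $1-\gamma/2$. For $\gamma_n=1/(n+1)$ and $n\ge1$, we get $(n+1)\varepsilon_{n+1}\le\big(1+\frac\Lambda{n(n+1)}\big)n\varepsilon_n$, and the product of these factors is at most $\exp(\Lambda)$. This proves (2).
\end{proof}

If $\cE'\in L^2(0,1)$, Theorem \ref{T:fp} and Corollary \ref{C:lin} together bound the distance from the output of the algorithm to the equilibrium of the original game:
\[
\|\bar\xi^n-\hat\xi^0\|\le C\big(\lambda+n^{-1/2}\big)\qquad\text{and}\qquad\|\bar\xi^n-\hat\xi^0\|\le C\big(\lambda+\exp(-n/C)\big).
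\]
The first bound holds in case (1) with $\gamma_n=2/(n+2)$, and the second in case (2) with the constant step. In both, $C$ is independent of $\lambda$ and $n$.

\end{document}
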